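\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\DR}{\texttt{DR-FoS}}
\newcommand{\AB}{\texttt{AB-FoS}}
\newcommand{\ab}{\hat\beta_{\texttt{AB}}}

\title{Simultaneous Inference for Functional Average Treatment Effects\\ from Pointwise Nuisance Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

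\begin{document}
\maketitle

\begin{abstract}
When outcomes are curves, causal conclusions are usually reported through confidence bands that hold at all times at once. Existing guarantees for doubly robust bands need the fitted outcome regression to be accurate at all times at once as well, which is more than scalar theory asks and more than most learners are known to deliver. We show that this requirement can be removed. Suppose that the propensity score is learned at rate $\varepsilon_n$, and that at each single time the regression is learned at rate $\rho_n$ with probability $0.95$. We propose \AB{}, an estimator of the functional average treatment effect whose sup-norm error is $O_\PP(n^{-1/2}+\varepsilon_n\rho_n)$, with no logarithmic factor and no regularity of the fitted regression in time. Under the scalar condition $\sqrt n\,\varepsilon_n\rho_n\to0$, it converges to the efficient Gaussian process and gives asymptotically exact simultaneous bands. This holds even though the regression itself cannot, in general, be estimated at rate $\rho_n$ at all times simultaneously. The estimator averages balancing weights over all combinations of independently trained regression libraries, and its analysis rests on a dimension-free inequality for such averages. We also show that the Gaussian process limit stated by \citet{testa} fails under their pointwise assumptions, for their estimator and for every other one.
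\end{abstract}

\section{Introduction}

If the outcome of an observational study is a function of time, so is the effect of the treatment. At one fixed time $t$, inference on this effect is well understood. Write $\pi$ for the propensity score and $\mu_t$ for the outcome regression at $t$. The cross-fitted augmented inverse probability weighting (AIPW) estimator is asymptotically normal and efficient as soon as both are estimated consistently and
\begin{equation}\label{eq:scalar}
\|\hat\pi-\pi\|_2\,\|\hat\mu_t-\mu_t\|_2=o_\PP(n^{-1/2})
\end{equation}
\citep{dml}. How much more is needed for inference on the whole curve?

\citet{testa} introduced \DR{}, the functional version of the cross-fitted AIPW estimator. Their main result (Theorem~12) says that essentially nothing more is needed: conditions at each separate $t$, together with expected H\"older continuity of the outcomes and of the fitted regressions, should give a Gaussian process limit in the sup-norm. Their proof, however, bounds the modulus of continuity of the estimator $\hat\beta$, whereas tightness concerns $\sqrt n(\hat\beta-\beta)$. The statement turns out to be false (Example~\ref{ex:dr}). Apart from results for parametric working models \citep{liu}, the other theorems we know of use a stronger hypothesis, namely
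\begin{equation}\label{eq:uniform}
\|\hat\pi-\pi\|_2\,\sup_t\|\hat\mu_t-\mu_t\|_2=o_\PP(n^{-1/2})\,,
\end{equation}
together with regularity of the fitted curves. Rates that hold simultaneously over a continuum of outcomes go back at least to \citet{belloni}. \citet[Theorem~4]{souto} assume \eqref{eq:uniform} with bounded Lipschitz outcomes and fits. \citet[Assumption~3]{hirata} assume it, for distribution functions, with an entropy bound on the fitted scores. In a difference-in-differences design, \citet[Theorem~3]{nie} measure the regression error in a Sobolev norm in $t$, which is stronger still.

The gap between \eqref{eq:scalar} and \eqref{eq:uniform} is real. A learner with error $\rho_n$ at each time may be badly wrong at some random times. The usual remedy is to take a median of fits on about $\log n$ disjoint subsamples \citep[see, e.g.,][]{hsu}, and it replaces $\rho_n$ by $\rho_{n/\log n}$. We will see that this loss in the regression error cannot be avoided in general.

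In this paper we show that the loss need not be passed on to the treatment effect. The bias of a doubly robust estimator at time $t$ is an inner product between the error of the weights and the error of the regression, and the weights are the same for all $t$. Our Averaged Balancing Function-on-Scalar estimator (\AB{}) therefore corrects the weights. It makes their error nearly orthogonal to the regression errors at all times, including times at which no fitted regression reaches its nominal accuracy.

We make three contributions. First, we prove an averaging inequality (Lemma~\ref{lem:avg}) that bounds the expected \emph{maximum} bias over an index set by the mean squared errors at \emph{single} indices, with no dependence on the size of the set. Second, we use it to show that \AB{} has the scalar remainder $\varepsilon_n\rho_n$ in the sup-norm (Theorem~\ref{th:gp}). This gives the limit sought by \citet{testa}, and exact bands, under the scalar product-rate condition. Any positive H\"older exponent is allowed for the outcomes, and the continuity assumption on the fitted regressions is dropped. Third, we prove that no estimator attains the limit under the original assumptions (Theorem~\ref{th:lower}), so these had to change.

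The ingredients of \AB{} have a history. Calibrating weights to fitted regressions is due to \citet{wu}, and \citet{han} calibrate to several fits at once. Approximate balance by quadratic programming comes from \citet{zubizarreta}, and its combination with a regression adjustment from \citet{athey}. The closest construction is the cross-balancing of \citet{crossbal}, who balance features learned on a separate split. Our averaging inequality uses the degenerate kernels of \citet{hoeffding} and a multilevel allocation of samples reminiscent of \citet{giles}. In a different problem, \citet{hanneke} removed a logarithm by voting over overlapping subsamples. To our knowledge, the averaging scheme, the inequality and the resulting guarantees are new.

Section~\ref{sec:identify} recalls the target. Section~\ref{sec:estimate} presents the estimator and its limit theory, Section~\ref{sec:lower} gives the impossibility result, and Section~\ref{sec:conclude} concludes. Proofs are collected in Appendix~\ref{app}.

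\subsection{Notation and setup}
Let $\T=[0,1]$. The data are $n$ independent copies $\D_i=(A_i,X_i,\Y_i)$ of $\D=(A,X,\Y)$, with treatment $A\in\{0,1\}$, covariates $X\in\RR^p$ and outcome $\Y\in C(\T)$. For $f\in C(\T)$ we write
\[
\|f\|=\sup_t|f(t)|\,,\qquad \omega(f,\delta)=\sup_{|s-t|\le\delta}|f(s)-f(t)|\,,\qquad \|f\|_{C^\kappa}=\|f\|+\sup_{s\ne t}\frac{|f(s)-f(t)|}{|s-t|^\kappa}\,.
\]
For a function of the covariates, $\|\cdot\|_2$ is the $L^2$ norm under the law of $X$, with any training data held fixed. Weak convergence in $(C(\T),\|\cdot\|)$ is denoted by $\leadsto$. The letters $C,c$ stand for positive constants that do not depend on $n$ or $t$ and may change from line to line.

\section{Definition and identification}\label{sec:identify}

With potential outcomes $\Y^{(0)},\Y^{(1)}$, the functional average treatment effect is $\beta=\E[\Y^{(1)}-\Y^{(0)}]$. We identify it in the usual way.

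\begin{assumption}[Identifiability]\label{ass:id}
We have $\Y=\Y^{(A)}$; the pair $(\Y^{(0)},\Y^{(1)})$ is independent of $A$ given $X$; and $0<\PP[A=1\mid X]<1$ almost surely.
\end{assumption}

Put $\pi^{(a)}(x)=\PP[A=a\mid X=x]$ and $\mu^{(a)}(x)=\E[\Y\mid X=x,A=a]$, and let $\mu_t^{(a)}(x)$ be the value of the curve $\mu^{(a)}(x)$ at $t$. Define
\begin{equation}\label{eq:gamma}
\gamma^{(a)}(\D)=\mu^{(a)}(X)+\frac{\one\{A=a\}}{\pi^{(a)}(X)}\big(\Y-\mu^{(a)}(X)\big)\,,\qquad \varphi(\D)=\gamma^{(1)}(\D)-\gamma^{(0)}(\D)-\beta\,.
\end{equation}
Under Assumption~\ref{ass:id}, $\E[\varphi(\D)]=0$ \citep[Lemma~2]{testa}, and $\varphi(\D;t)$ is the efficient influence function for $\beta(t)$. We write $\Sigma(s,t)=\E[\varphi(\D;s)\varphi(\D;t)]$.

\section{Estimation and inference}\label{sec:estimate}

\subsection{Estimation}
We are given two arbitrary measurable learning algorithms. From a sample of size $n$, the first returns an estimate $\hat\pi_n^{(1)}=1-\hat\pi_n^{(0)}$ with values in $[\xi,1-\xi]$, for a fixed $\xi>0$. The second returns an estimate $\hat\mu^{(a)}_{n,t}$ of $\mu^{(a)}_t$ for each $a$ and $t$. It may use the whole curves or run a separate scalar regression at each time. \DR{} plugs these estimates into $\gamma^{(1)}-\gamma^{(0)}$ and averages, with cross-fitting.

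\AB{} has one tuning parameter, an integer $K=K_n$. Set
\[
\ell=2^K\,,\qquad \G=\{j2^{-\ell}:0\le j\le2^\ell\}\,,\qquad B=\sqrt n/\ell^3\,.
\]
One may think of $\ell$ as a power of $\log n$. By a \emph{fit at $t$} we mean an output of the regression learner at $t\in\G$, clipped to $[-B,B]$.

Split the data into a fixed number $J\ge2$ of folds of size $m=n/J$. All splits are made independently of the data. Fix a fold $F$ and an arm $a$, and divide the observations outside $F$ into two halves, each of size at least $\lfloor n/4\rfloor$. We identify a function $f$ of the covariates with the vector $(f(X_i))_{i\in F}$, and write $\langle f,g\rangle_m=m^{-1}\sum_{i\in F}f_ig_i$, with norm $\|\cdot\|_m$.

\begin{enumerate}[label=\textbf{\arabic*.}]
\item \textbf{Pilot.} Learn $\hat\pi^{(a)}$ on the first half, and set $\hat w_i=\one\{A_i=a\}/\hat\pi^{(a)}(X_i)$ for $i\in F$. From the same half take $8\ell$ disjoint blocks of size $\lfloor n/(32\ell)\rfloor$. For $t\in\G$, let $\tilde\mu_t(x)$ be the median of the values at $x$ of their $8\ell$ fits at $t$. Linear interpolation in $t$ gives a curve $\tilde\mu(x)$.

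\item \textbf{Libraries.} From the second half take disjoint blocks indexed by $(k,c,r)$, with $1\le k,r\le K$ and $c\in\{1,2\}$, of sizes $n_{kr}=\lfloor n/(24k^2r^2)\rfloor$. These sizes sum to less than $n/4$. The \emph{library} $Z_{k,c}$ consists of the fits at all $t\in\G$ from the blocks $(k,c,1),\dots,(k,c,K)$. Each \emph{level} $k$ thus has two independent and identically distributed libraries.

\item \textbf{Balancing.} For a choice $z=(z_1,\dots,z_K)$ of one library per level, let $V(z)$ be the set of $v\in\RR^F$ such that $0\le v_i\le\one\{A_i=a\}/\xi$ for all $i$ and
\begin{equation}\label{eq:balance}
|\langle v-1,f-\tilde\mu_t\rangle_m|\le\lambda\|f-\tilde\mu_t\|_m\,,\qquad\lambda=\xi^{-1}\sqrt{\ell/m}\,,
\end{equation}
for every $t\in\G$ and every fit $f$ at $t$ in $z_1,\dots,z_K$. Let $v(z)$ be the Euclidean projection of $\hat w$ on the polytope $V(z)$, or $\hat w$ if the polytope is empty.

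\item \textbf{Averaging.} Average over all $\ell$ choices, and form pseudo-outcomes for $i\in F$:
\[
\bar v=\frac1\ell\sum_{c\in\{1,2\}^K}v(Z_{1,c_1},\dots,Z_{K,c_K})\,,\qquad \hat\gamma_i^{(a)}=\tilde\mu(X_i)+\bar v_i\big(\Y_i-\tilde\mu(X_i)\big)\,.
\]
\end{enumerate}
Repeating these steps for every fold and both arms, we obtain the continuous curve
\begin{equation}
\ab=\frac1n\sum_{i=1}^n\big(\hat\gamma_i^{(1)}-\hat\gamma_i^{(0)}\big)\,.
\end{equation}

\begin{remark}
The pilot is trained on small blocks and is too crude to control the bias. The libraries at the first levels are more accurate, but may fail at random times. Balancing a library that fails can even push the weights in a direction that creates bias at other times. Step~4 deals with this. Once one level is averaged out exactly, its mean squared error controls the bias at all times. What remains of the average after $k$ levels have been centered has size $2^{-k/2}$, so later levels can be trained on fewer observations.
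\end{remark}

\subsection{Inference}

\begin{assumption}[Inference]\label{ass:inf}
Let $\varepsilon_n$ and $\rho_n$ be positive sequences tending to zero, with $\sqrt n\,\varepsilon_n$ and $\sqrt n\,\rho_n$ nondecreasing. Assume that:
\begin{enumerate}[label=\textbf{\alph*.}]
\item $\|\hat\pi_n^{(1)}-\pi^{(1)}\|_2=O_\PP(\varepsilon_n)$.
\item For $a\in\{0,1\}$ and all large $n$,
\[
\sup_{t\in\T}\ \PP\big[\|\hat\mu^{(a)}_{n,t}-\mu^{(a)}_t\|_2>\rho_n\big]\le0.05\,.
\]
\item $\pi^{(1)}$ and $\hat\pi_n^{(1)}$ take values in $[\xi,1-\xi]$.
\item There are $L\geq 0$ and $\tau\in(0,1]$ with $\E[\omega(\Y,\delta)]\le L\delta^\tau$ for all $\delta>0$.
\item $\E\|\Y\|^q<\infty$ for some $q>2$.
\end{enumerate}
\end{assumption}

With $\kappa=\tau(q-2)/\{2(q-1)(q+2)\}$, we require the tuning parameter to satisfy
\begin{equation}\label{eq:tuning}
\ell=O(\log^2n)\,,\qquad \ell^2\rho_n\to0\,,\qquad 2^{-\kappa\ell}=O(\rho_n)\,.
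\end{equation}
This places no restriction on the rates. Since $\rho_n\ge\rho_1n^{-1/2}$, the least power of two above $\kappa^{-1}\log_2(1/\rho_n)$ always satisfies \eqref{eq:tuning}, and gives a grid of polynomial size. The choice $\ell\asymp\log^2n$ needs no knowledge of $\varepsilon_n,\rho_n,\tau$ or $q$, and satisfies \eqref{eq:tuning} whenever $\rho_n=o(\log^{-4}n)$.

\begin{remark}
In Assumption \textbf{b} the supremum is outside the probability. The learner may be arbitrarily wrong on five percent of $\T$ in every sample, and its output need not be bounded or continuous in $t$. By Markov's inequality, an ordinary risk bound $\E\|\hat\mu^{(a)}_{n,t}-\mu^{(a)}_t\|_2^2\le\rho_n^2/20$ for each $t$ is enough.

Assumption \textbf{d} is that of \citet{testa}. Some moment condition, such as \textbf{e}, must be added to it for the limit process to exist. To see this, let $\Y$ equal, with probability $4^{-k}$ for each $k\ge1$, a random sign times the tent of height $2^k$ on $[2^{-k},2^{1-k}]$, and let it be zero otherwise. Let $A$ be a fair coin, with $A,X,\Y$ independent. Then \textbf{d} holds with $\tau=1/2$ and $\Sigma(t,t)\le4$. But $\Sigma(0,0)=0$ while $\Sigma(t,t)=4$ at every peak, so no continuous Gaussian process has covariance $\Sigma$.
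\end{remark}

For comparison we restate Assumption~6 of \citet{testa}, which we call the \emph{original conditions}. Let $\hat\Gamma_n$ be $\gamma^{(1)}-\gamma^{(0)}$ with the learners' outputs plugged in, and let $R_n(t)=\int\hat\Gamma_n(\D;t)\,d\PP-\beta(t)$ be the remainder. The conditions are that, for each $t$, the estimated influence function at $t$ is consistent in $L^2$ and the remainder, summed over folds, is $o_\PP(n^{-1/2})$; that $\hat\pi^{(1)}_n$ stays away from $0$ and $1$; and that the bound in \textbf{d} holds both for $\Y$ and for the fitted regression curves.

\begin{example}[\DR{} has to be modified]\label{ex:dr}
Let $X$ be uniform on $[0,1]$, let $A$ be a fair coin, and let $\Y^{(0)}=\Y^{(1)}$ be a constant curve equal to a random sign, all independent. Then $\mu^{(a)}=0$ and $\beta=0$. With $U$ the first covariate value in the training sample, take
\[
\hat\pi_n^{(1)}=\tfrac12+\tfrac14n^{-1/4}\,,\qquad\hat\mu^{(0)}_{n,t}=0\,,\qquad\hat\mu^{(1)}_{n,t}=(n^{-1/5}-|t-U|)_+\,.
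\]
The fitted curves are $1$-Lipschitz. At each $t$ they are exact with probability at least $1-2n^{-1/5}$, and their mean squared error is at most $n^{-3/5}$. So the original conditions hold, and so does Assumption~\ref{ass:inf} with $\varepsilon_n\rho_n=n^{-1/4}n^{-3/10}=o(n^{-1/2})$. On a fold $F$, \DR{} equals the fitted tent times $m^{-1}\sum_{i\in F}(1-A_i/\hat\pi^{(1)})$, plus a constant curve of size $O_\PP(n^{-1/2})$. With probability tending to one, this factor exceeds $cn^{-1/4}$ in every fold. The sup-norm error is then at least $cn^{-9/20}$, so \DR{} is not $\sqrt n$-consistent.
\end{example}

The analysis of \AB{} rests on the following inequality. In its statement, level $K+1$ is a dummy level: $Q_{K+1}$ is a point mass, so that functions of $z_{K+1}$ are constants.

\begin{lemma}[Dimension-free averaging]\label{lem:avg}
Let $(e_t)_{t\in\G}$ be any finite family in a Euclidean space $H$. For $k\le K$ let $Z_{k,1},Z_{k,2}$ have law $Q_k$, all $2K$ variables being independent. Let $h(z_1,\dots,z_K)$ be a measurable $H$-valued function with $\|h\|_H\le\varepsilon$. Suppose that for each $k\le K+1$ and $t\in\G$ there are measurable functions $d_{k,t}(z_k)\in H$ and $\eta_{k,t}(z_k)\ge0$ with
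\[
|\langle h(z),e_t-d_{k,t}(z_k)\rangle|\le\eta_{k,t}(z_k)\ \text{ for all }z\,,\qquad\int\|d_{k,t}\|_H^2\,dQ_k\le u_k^2\,,\qquad\int\eta_{k,t}\,dQ_k\le\eta\,.
\]
Then $\bar h=2^{-K}\sum_{c\in\{1,2\}^K}h(Z_{1,c_1},\dots,Z_{K,c_K})$ satisfies
\[
\E\max_{t\in\G}|\langle\bar h,e_t\rangle|\le\varepsilon\sum_{k=1}^{K+1}2^{-(k-1)/2}u_k+2^{K+1}\eta\,.
\]
\end{lemma}

In our application $h$ is the error of the weights, $e_t$ is the error of the pilot, and $d_{k,t}$ is essentially the error of a good fit at level $k$. We will have $u_k\asymp k\rho_n$ for $k\le K$ and $u_{K+1}\asymp2^{K/2}\rho_n$, so the sum is $O(\rho_n)$. As a result, the averaged weights balance the \emph{true} regressions at every grid point.

\begin{lemma}[Simultaneous balance]\label{lem:bal}
Let Assumption~\ref{ass:inf} and \eqref{eq:tuning} hold. Fix a fold and an arm, and put $w_i=\one\{A_i=a\}/\pi^{(a)}(X_i)$. Then
\[
\max_{t\in\G}|\langle\bar v-1,\mu^{(a)}_t-\tilde\mu_t\rangle_m|=O_\PP(\varepsilon_n\rho_n)+o_\PP(n^{-1/2})\,.
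\]
Moreover, $\|\bar v-w\|_m=O_\PP(\varepsilon_n)$ and $\max_{t\in\G}\|\mu^{(a)}_t-\tilde\mu_t\|_m=o_\PP(\ell^{-1/2})$.
\end{lemma}

This leads to our main result.

\begin{theorem}[Gaussian process limit under the scalar rate condition]\label{th:gp}
Under Assumptions~\ref{ass:id} and~\ref{ass:inf}, with $\ell$ as in \eqref{eq:tuning},
\begin{equation}\label{eq:main}
\Big\|\ab-\beta-\frac1n\sum_{i=1}^n\varphi(\D_i)\Big\|=O_\PP(\varepsilon_n\rho_n)+o_\PP(n^{-1/2})\,.
\end{equation}
In particular $\|\ab-\beta\|=O_\PP(n^{-1/2}+\varepsilon_n\rho_n)$. If $\sqrt n\,\varepsilon_n\rho_n\to0$, then
\[
\sqrt n\big(\ab-\beta\big)\leadsto\mathcal{GP}(0,\Sigma)\quad\text{in }C(\T)\,.
\]
\end{theorem}

\begin{remark}
For a single scalar outcome, $n^{-1/2}+\varepsilon_n\rho_n$ is the minimax rate in the structure-agnostic model, where nothing is known about the nuisance estimates beyond their errors \citep{bkw,jinsyr}. Theorem~\ref{th:gp} attains the same order for the entire curve. For instance, if $\varepsilon_n=n^{-1/4}$, then any $\rho_n=o(n^{-1/4})$ gives the Gaussian limit. Verifying \eqref{eq:uniform} by a median of fits would call for $\rho_n=o((n\log n)^{-1/4})$.
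\end{remark}

To build bands, let $\hat\varphi_i=\hat\gamma_i^{(1)}-\hat\gamma_i^{(0)}-\ab$ and $\hat\sigma^2(t)=n^{-1}\sum_i\hat\varphi_i(t)^2$. Draw independent standard normal variables $\zeta_i$, and let $\hat u_\alpha$ be the $(1-\alpha)$ quantile, given the data, of $\|n^{-1/2}\sum_i\zeta_i\hat\varphi_i/\hat\sigma\|$.

\begin{proposition}[Simultaneous coverage]\label{prop:band}
Let the conditions of Theorem~\ref{th:gp} hold, with $\sqrt n\,\varepsilon_n\rho_n\to0$ and $\inf_t\Sigma(t,t)>0$. Then, for every $\alpha\in(0,1)$,
\[
\PP\Big[|\ab(t)-\beta(t)|\le n^{-1/2}\hat u_\alpha\hat\sigma(t)\ \text{ for all }t\in\T\Big]\to1-\alpha\,.
\]
\end{proposition}

\section{Limits of pointwise assumptions}\label{sec:lower}

Our rate hypothesis differs from the original one in two ways. It bounds the product of the nuisance errors, which is how \citet[Remark~8]{testa} propose to control the remainder, and it uses one rate $\rho_n$ for all $t$. The next result shows that neither feature can be dropped. It also shows that Theorem~\ref{th:gp} cannot be reached by first improving the regression learner until its rate holds at all times at once.

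\begin{theorem}[Impossibility]\label{th:lower}
There are a family of laws $\{\PP_\vartheta\}$ satisfying Assumption~\ref{ass:id}, with $X$ uniform on $[0,1]$, $\pi^{(1)}\in[1/4,3/4]$ and $1$-Lipschitz outcomes bounded by one, and a single pair of learners, with the following properties.
\begin{enumerate}[label=(\roman*)]
\item Under every $\PP_\vartheta$ the original conditions hold. In addition,
\[
\PP_\vartheta\big[\hat\mu^{(a)}_{n,t}=\mu^{(a)}_t\big]\to1\ \text{ for each $a$ and $t$}\,,\qquad\sup_t\E_\vartheta\big[nR_n(t)^2\big]\to0\,.
\]
\item For every sequence of estimators $\check\beta_n$ there is a $\vartheta$ with
\[
\limsup_n\PP_\vartheta\big[\sqrt n\,\|\check\beta_n-\beta\|\ge c\log^{1/4}n\big]=1\,.
\]
\item Assumption~\ref{ass:inf}\textbf{b} holds under every $\PP_\vartheta$ with $\rho_n\asymp n^{-3/8}\log^{-3/16}n$. Yet for every sequence of regression estimators $\check\mu_n$ there is a $\vartheta$ with
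\[
\limsup_n\PP_\vartheta\Big[\sup_t\|\check\mu_{n,t}-\mu_t^{(1)}\|_2\ge c\rho_n\log^{3/8}n\Big]=1\,.
\]
\end{enumerate}
\end{theorem}

By (i), condition \eqref{eq:scalar} holds at each $t$, and the remainder is negligible in mean square uniformly in $t$. By (ii), these two facts together do not allow $\sqrt n$-consistency in the sup-norm. The lower bound in (iii) is of order $\rho_{n/\log n}$, which is what the median of fits achieves. The family is a worst case for black-box assumptions, and says nothing about particular smoothness classes.

\section{Conclusion}\label{sec:conclude}

For outcomes that are H\"older continuous in expectation, simultaneous inference on a functional treatment effect needs the same nuisance rates as inference at one time point. \DR{} does not have this property, but it is enough to replace its regression by a crude pilot and its weights by an average of balancing weights.

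Our results are asymptotic. The block sizes were chosen to keep the proofs short, and we have not studied how to allocate them in samples of moderate size. Since Lemma~\ref{lem:avg} uses no structure on the index set, it may also be useful for other families of targets that share one set of weights, such as counterfactual distribution functions.

\appendix
\section{Proofs of main results}\label{app}

We first record two standard facts about H\"older curves.

\paragraph{H\"older moments.} Let $\bar q=(q+2)/2\in(2,q)$. Then
\begin{equation}\label{eq:holder}
\E\|\Y\|_{C^\kappa}^{\bar q}<\infty\qquad\text{and}\qquad\E\|\mu^{(a)}(X)\|_{C^\kappa}^{\bar q}<\infty\,.
\end{equation}
Indeed, $\bar q=s+(1-s)q$ with $s=(q-2)/(2q-2)$. H\"older's inequality and Assumptions \textbf{d} and \textbf{e} give
\[
\E[\omega(\Y,\delta)^{\bar q}]\le(L\delta^\tau)^s\big(\E[(2\|\Y\|)^q]\big)^{1-s}\le C\delta^{2\kappa\bar q}\,.
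\]
Since $\|\Y\|_{C^\kappa}\le\|\Y\|+\sum_{j\ge0}2^{(j+1)\kappa}\omega(\Y,2^{-j})$, Minkowski's inequality gives the first claim. By Jensen's inequality and Assumption \textbf{c}, the second expectation is at most $\xi^{-1}$ times the first.

\paragraph{A maximal inequality.} If $U_i$ are independent centered random elements of $C(\T)$ and $\nu\in(0,1]$, then
\begin{equation}\label{eq:max}
\E\Big\|\sum_iU_i\Big\|\le C_\nu\Big(\sum_i\E\|U_i\|_{C^\nu}^2\Big)^{1/2}\,.
\end{equation}
To see this, symmetrize with random signs, condition on the $U_i$, and put $S^2=\sum_i\|U_i\|^2_{C^\nu}$. The value of the signed sum at $0$ is sub-Gaussian with scale $S$. Its increments over the $2^j$ dyadic intervals of length $2^{-j}$ are sub-Gaussian with scale $2^{-j\nu}S$. Its expected supremum is therefore at most $CS(1+\sum_{j\ge0}2^{-j\nu}\sqrt{j+1})$, and Jensen's inequality gives \eqref{eq:max}.

\subsection{Lemma~\ref{lem:avg}}
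Let $\hat Q_k$ be the empirical measure of $Z_{k,1},Z_{k,2}$, and let $\Delta_k=\hat Q_k-Q_k$. Then $\bar h$ is the integral of $h$ against $\hat Q_1\otimes\dots\otimes\hat Q_K$. Substituting $\hat Q_k=Q_k+\Delta_k$ for $k=1,2,\dots$ in turn gives
\[
\hat Q_1\otimes\dots\otimes\hat Q_K=\sum_{k=1}^{K+1}N_k\,,\qquad N_k=\Delta_1\otimes\dots\otimes\Delta_{k-1}\otimes Q_k\otimes\hat Q_{k+1}\otimes\dots\otimes\hat Q_K\,,
\]
where $N_{K+1}=\Delta_1\otimes\dots\otimes\Delta_K$. Let $h_k(z_k)$ be the integral of $h$ against all factors of $N_k$ other than $Q_k$. Each $\Delta_j$ has total variation at most $2$. Hence replacing $e_t$ by $d_{k,t}(z_k)$ in $\int\langle h,e_t\rangle\,dN_k$ changes the integral by at most $2^{k-1}\eta$. By the Cauchy--Schwarz inequality,
\[
\Big|\int\langle h,e_t\rangle\,dN_k\Big|\le\Big|\int\langle h_k,d_{k,t}\rangle\,dQ_k\Big|+2^{k-1}\eta\le u_k\Big(\int\|h_k\|_H^2\,dQ_k\Big)^{1/2}+2^{k-1}\eta\,.
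\]
The right-hand side does not depend on $t$.

For a fixed bounded $H$-valued function $g$, the variance formula for a mean of two independent terms gives $\E\|\int g\,d\Delta_j\|_H^2\le\frac12\int\|g\|_H^2\,dQ_j$. Fix $z_k$ and condition on $\hat Q_{k+1},\dots,\hat Q_K$. Integrating $h$ against these probability measures leaves a function of $z_1,\dots,z_{k-1}$ with norm at most $\varepsilon$. Applying the variance bound successively to the independent measures $\Delta_1,\dots,\Delta_{k-1}$, we get
\[
\E\|h_k(z_k)\|_H^2\le2^{-(k-1)}\varepsilon^2\,.
\]
By Fubini's theorem and Jensen's inequality,
\[
\E\max_t\Big|\int\langle h,e_t\rangle\,dN_k\Big|\le2^{-(k-1)/2}\varepsilon u_k+2^{k-1}\eta\,.
\]
Summing over $k\le K+1$ proves the lemma. \qed

\subsection{Lemma~\ref{lem:bal}}
We drop the superscript $a$ and take $n$ large. By \eqref{eq:tuning}, $\ell$ and all block sizes tend to infinity. We repeatedly use that $\rho_{n'}\le\sqrt{n/n'}\,\rho_n$ for $n'\le n$, and likewise for $\varepsilon_n$. Let $\mu_t^B$ be $\mu_t$ clipped to $[-B,B]$, and let $e_t=\mu_t^B-\tilde\mu_t$. Call a fit $f$ at $t$, trained on $n'$ observations, \emph{good} if $\|f-\mu_t^B\|_2\le\rho_{n'}$. Clipping is a contraction, so each fit is good with probability at least $0.95$.

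\paragraph{Step 1: clipping and the pilot.}
Let $\Omega_1$ be the event $\max_{i\in F}\|\mu(X_i)\|\le B$. By \eqref{eq:holder} and \eqref{eq:tuning}, $\PP[\Omega_1^c]\le Cn^{1-\bar q/2}\ell^{3\bar q}\to0$. On $\Omega_1$ we have $e_t=\mu_t-\tilde\mu_t$ as vectors in $\RR^F$.

Let $\Omega_2$ be the event that, for each $t\in\G$, at least two thirds of the $8\ell$ pilot fits at $t$ are good. As $1/3-0.05>1/4$, Hoeffding's inequality gives $\PP[\Omega_2^c]\le(2^\ell+1)e^{-\ell}\to0$. At any $x$, at least half of the fits are as far from $\mu^B_t(x)$ as their median is. On $\Omega_2$, at least a sixth of the fits have this property and are also good. Thus $e_t(x)^2\le\frac{6}{8\ell}\sum_{f\text{ good}}(f(x)-\mu_t^B(x))^2$, and so
\begin{equation}\label{eq:pilot}
\max_{t\in\G}\|e_t\|_2^2\le C\ell\rho_n^2\quad\text{on }\Omega_2\,.
\end{equation}

\paragraph{Step 2: a good fit in each library.}
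Let $Q_k$ be the law of $Z_{k,1}$. For a level-$k$ library $z_k$, let $f_{k,t}(z_k)$ be its good fit at $t$ with the smallest block index $r$, or $\tilde\mu_t$ if it has none. Put $f_{K+1,t}=\tilde\mu_t$. These choices are used only in the analysis. Define
\[
D_{k,t}(z_k)=\mu_t^B-f_{k,t}(z_k)\,,\qquad g_{k,t}(x)=\int D_{k,t}(z_k)(x)^2\,dQ_k(z_k)\le4B^2\,.
\]
The function $g_{k,t}$ depends on the data only through the pilot. The $K$ blocks of a library are independent, and $\rho_{n_{kr}}\le Ckr\rho_n$. Hence on $\Omega_2$, for $k\le K$,
\[
\int g_{k,t}\,d\PP_X\le C\rho_n^2\Big(k^2\sum_{r=1}^K20^{-(r-1)}r^2+20^{-K}\ell\Big)\le Ck^2\rho_n^2\,.
\]
Together with \eqref{eq:pilot}, this shows that on $\Omega_2$ we have $\int g_{k,t}\,d\PP_X\le u_k^2$ for all $k\le K+1$ and $t\in\G$, where for a suitable constant $C_0$
\begin{equation}\label{eq:uk}
u_k=C_0k\rho_n\quad(k\le K)\,,\qquad u_{K+1}=C_02^{K/2}\rho_n\,.
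\end{equation}

\paragraph{Step 3: passing to the fold.}
Let $W_{k,t}=\sum_{i\in F}\min\{1,\ell g_{k,t}(X_i)/(mu_k^2)\}$. Given the first training half, and on $\Omega_2$, this is a sum of independent $[0,1]$-valued variables with total mean at most $\ell$. The conditional expectation of $e^{W_{k,t}}$ is then at most $e^{(e-1)\ell}$, so $W_{k,t}>3\ell$ has conditional probability at most $e^{-\ell}$. Let $\Omega_3$ be the event that $W_{k,t}\le3\ell$ for all $k\le K+1$ and $t\in\G$. Then
\[
\PP[\Omega_2\setminus\Omega_3]\le(K+1)(2^\ell+1)e^{-\ell}\to0\,.
\]
Put $I_{k,t}=\{i\in F:g_{k,t}(X_i)>mu_k^2/\ell\}$. On $\Omega_3$,
\begin{equation}\label{eq:trim}
|I_{k,t}|\le3\ell\,,\qquad\frac1m\sum_{i\in F\setminus I_{k,t}}g_{k,t}(X_i)\le3u_k^2\,,\qquad\frac1m\sum_{i\in F}g_{k,t}(X_i)\le3u_k^2+\frac{12B^2\ell}{m}\le\delta_n^2\,,
\end{equation}
where $\delta_n=C(\sqrt\ell\,\rho_n+\ell^{-5/2})$. The case $k=K+1$ gives $\max_t\|e_t\|_m\le\delta_n$. By \eqref{eq:tuning}, $\ell^{3/2}\delta_n\to0$. In particular, the last claim of the lemma holds.

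\paragraph{Step 4: the true weights are feasible.}
Condition on all the training data and on $(X_i)_{i\in F}$. The variables $w_i$ are then independent, have mean one, and lie in $[0,1/\xi]$. For any vector $f$ that is fixed under this conditioning, Hoeffding's inequality shows that $|\langle w-1,f\rangle_m|>\lambda\|f\|_m$ has probability at most $2e^{-2\ell}$. Let $\Omega_4$ be the event that $w$ satisfies \eqref{eq:balance} for all $2K$ libraries, and that $|\langle w-1,e_t\rangle_m|\le\lambda\|e_t\|_m$ for all $t\in\G$. Then
\[
\PP[\Omega_4^c]\le2(2K^2+1)(2^\ell+1)e^{-2\ell}\to0\,.
\]

\paragraph{Step 5: averaging.}
Let $\mathcal F$ be the $\sigma$-field generated by the first training half and by $(X_i,A_i)_{i\in F}$. The libraries are independent of $\mathcal F$, and $\Omega_3\in\mathcal F$. We work given $\mathcal F$, on $\Omega_3$, in the space $H=(\RR^F,\langle\cdot,\cdot\rangle_m)$. For arbitrary libraries $z$, set
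\[
h(z)=(v(z)-w)\,\one\{w\in V(z)\}\,,\qquad d_{k,t}(z_k)=D_{k,t}(z_k)\,\one_{F\setminus I_{k,t}}\,.
\]
Projection on a closed convex set containing $w$ does not increase the distance to $w$. Hence $\|h(z)\|_m\le\hat\varepsilon:=\|\hat w-w\|_m$. Also $|h_i(z)|\le1/\xi$ for all $i$. By \eqref{eq:trim}, $\int\|d_{k,t}\|_m^2\,dQ_k\le3u_k^2$. Next,
\[
e_t-d_{k,t}(z_k)=\big(f_{k,t}(z_k)-\tilde\mu_t\big)+D_{k,t}(z_k)\,\one_{I_{k,t}}\,.
\]
If $h(z)\ne0$, then both $v(z)$ and $w$ satisfy \eqref{eq:balance} for $f=f_{k,t}(z_k)$; this is trivial when $f=\tilde\mu_t$. Therefore, for every $z$,
\[
|\langle h(z),e_t-d_{k,t}(z_k)\rangle_m|\le2\lambda\|f_{k,t}(z_k)-\tilde\mu_t\|_m+\frac{6\ell B}{\xi m}=:\eta_{k,t}(z_k)\,.
\]
Since $f_{k,t}-\tilde\mu_t=e_t-D_{k,t}$, \eqref{eq:trim} gives $\int\eta_{k,t}\,dQ_k\le\eta:=4\lambda\delta_n+6\ell B/(\xi m)$. Moreover,
\[
2^{K+1}\eta=2\ell\eta\le Cn^{-1/2}\big(\ell^{3/2}\delta_n+\ell^{-1}\big)=o(n^{-1/2})\,.
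\]
By \eqref{eq:uk}, $\sum_{k\le K+1}2^{-(k-1)/2}u_k\le C\rho_n$. Lemma~\ref{lem:avg}, with $\sqrt3\,u_k$ in place of $u_k$, now yields
\[
\E\Big[\max_{t\in\G}|\langle\bar h,e_t\rangle_m|\ \Big|\ \mathcal F\Big]\le C\hat\varepsilon\rho_n+o(n^{-1/2})\quad\text{on }\Omega_3\,,
\]
where the last term is deterministic. Given the training data, $\hat\varepsilon^2$ has mean at most $\xi^{-4}\|\hat\pi-\pi\|_2^2$, so $\hat\varepsilon=O_\PP(\varepsilon_n)$. By Markov's inequality, $\max_t|\langle\bar h,e_t\rangle_m|=O_\PP(\varepsilon_n\rho_n)+o_\PP(n^{-1/2})$.

Finally, on $\Omega_1\cap\Omega_3\cap\Omega_4$, whose probability tends to one, we have $\bar h=\bar v-w$. On this event $\|\bar v-w\|_m\le\hat\varepsilon$, and for every $t\in\G$
\[
|\langle\bar v-1,\mu_t-\tilde\mu_t\rangle_m|\le|\langle\bar h,e_t\rangle_m|+|\langle w-1,e_t\rangle_m|\le|\langle\bar h,e_t\rangle_m|+\lambda\delta_n\,.
\]
As $\lambda\delta_n=o(n^{-1/2})$, the proof is complete. \qed

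\subsection{Theorem~\ref{th:gp}}
Fix a fold and an arm, and write $\gamma_i=\gamma^{(a)}(\D_i)$. As $J$ is fixed, \eqref{eq:main} follows once we prove the same bound for $\|m^{-1}\sum_{i\in F}(\hat\gamma_i-\gamma_i)\|$. Let $\Pi$ denote linear interpolation on $\G$, and set
\[
E_i=\Pi\mu(X_i)-\tilde\mu(X_i)\,,\qquad S_i=\mu(X_i)-\Pi\mu(X_i)\,,\qquad M_i=\|\Y_i\|_{C^\kappa}+\|\mu(X_i)\|_{C^\kappa}\,.
\]
By \eqref{eq:holder}, $\E M_i^2<\infty$. Interpolation increases a H\"older norm by a factor of at most three, so $\|S_i\|_{C^\kappa}\le4M_i$. Also $\|S_i\|\le2^{-\kappa\ell}M_i$. The geometric mean of the two resulting bounds on the increments of $S_i$ gives
\begin{equation}\label{eq:interp}
\|S_i\|_{C^{\kappa/2}}\le C2^{-\kappa\ell/2}M_i\,.
\end{equation}
Direct computation shows that
\begin{equation}\label{eq:decomp}
\hat\gamma_i-\gamma_i=(\bar v_i-1)E_i+(\bar v_i-w_i)S_i+(w_i-1)S_i+(\bar v_i-w_i)\big(\Y_i-\mu(X_i)\big)\,.
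\end{equation}
Let $T_1,\dots,T_4$ be the averages over $i\in F$ of these four terms.

The curve $T_1$ is linear between grid points, so its sup-norm is attained on $\G$. Lemma~\ref{lem:bal} gives $\|T_1\|=O_\PP(\varepsilon_n\rho_n)+o_\PP(n^{-1/2})$.

By the Cauchy--Schwarz inequality, Lemma~\ref{lem:bal} and \eqref{eq:tuning},
\[
\|T_2\|\le\|\bar v-w\|_m\,2^{-\kappa\ell}\Big(\frac1m\sum_{i\in F}M_i^2\Big)^{1/2}=O_\PP(\varepsilon_n\rho_n)\,.
\]

The terms of $T_3$ are independent and centered, because $\E[w_i\mid X_i]=1$. By \eqref{eq:max} and \eqref{eq:interp}, $\E\|T_3\|\le C2^{-\kappa\ell/2}n^{-1/2}=o(n^{-1/2})$.

For $T_4$, we first note that identically distributed integrable variables $U_i\ge0$, whose law does not depend on $n$, satisfy
\begin{equation}\label{eq:ui}
\frac1m\sum_{i\in F}(\bar v_i-w_i)^2U_i=o_\PP(1)\,.
\end{equation}
Indeed, for each $x>0$ the left side is at most $x\|\bar v-w\|_m^2+\xi^{-2}m^{-1}\sum_{i\in F}U_i\one\{U_i>x\}$, and we may let $n\to\infty$ and then $x\to\infty$. Now condition on the training data and on $(X_i,A_i)_{i\in F}$. This fixes $\bar v$, which does not use the outcomes in $F$. Since $\bar v_i=w_i=0$ unless $A_i=a$, the terms of $T_4$ are conditionally independent and centered. Apply \eqref{eq:max} conditionally, and then \eqref{eq:ui} with $U_i=\E[M_i^2\mid X_i,A_i]$. The conditional mean of $\sqrt n\,\|T_4\|$ is thus $o_\PP(1)$, and so $\|T_4\|=o_\PP(n^{-1/2})$. This proves \eqref{eq:main}.

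By the theorem of \citet{jain}, a centered random element of $C[0,1]$ whose $C^\kappa$ norm is square integrable, for some $\kappa>0$, satisfies the central limit theorem in $C[0,1]$. By \eqref{eq:holder} this applies to $\varphi(\D)$, so $n^{-1/2}\sum_i\varphi(\D_i)\leadsto\mathcal{GP}(0,\Sigma)$. The remaining claims follow from \eqref{eq:main}. \qed

\subsection{Proposition~\ref{prop:band}}
Fix a fold and an arm, and write \eqref{eq:decomp} as $\hat\gamma_i-\gamma_i=(\bar v_i-1)E_i+H_i$. By \eqref{eq:interp}, and by \eqref{eq:ui} with $U_i=M_i^2$, we have $m^{-1}\sum_{i\in F}\|H_i\|^2_{C^{\kappa/2}}=o_\PP(1)$. Let $\E_\zeta$ denote expectation given the data. Using the bound for a maximum of $2^\ell+1$ Gaussian variables on the first part, and \eqref{eq:max} on the second,
\[
\E_\zeta\Big\|\frac1{\sqrt m}\sum_{i\in F}\zeta_i(\hat\gamma_i-\gamma_i)\Big\|\le C\sqrt\ell\,\max_{t\in\G}\|\mu_t-\tilde\mu_t\|_m+C\Big(\frac1m\sum_{i\in F}\|H_i\|_{C^{\kappa/2}}^2\Big)^{1/2}=o_\PP(1)
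\]
by Lemma~\ref{lem:bal}. The same decomposition gives $\sup_tm^{-1}\sum_{i\in F}(\hat\gamma_i(t)-\gamma_i(t))^2=o_\PP(1)$. Since $\|\ab-\beta\|=o_\PP(1)$, summing over folds and arms yields
\[
\E_\zeta\Big\|\frac1{\sqrt n}\sum_{i=1}^n\zeta_i\big(\hat\varphi_i-\varphi(\D_i)\big)\Big\|=o_\PP(1)\,,\qquad\sup_t\frac1n\sum_{i=1}^n\big(\hat\varphi_i(t)-\varphi(\D_i;t)\big)^2=o_\PP(1)\,.
\]
Let $\sigma^2(t)=\Sigma(t,t)$ and $G\sim\mathcal{GP}(0,\Sigma)$. The second bound and the law of large numbers in $C(\T)$ give $\|\hat\sigma-\sigma\|=o_\PP(1)$. Because $\varphi(\D)$ satisfies the central limit theorem, the conditional law of $n^{-1/2}\sum_i\zeta_i\varphi(\D_i)$ converges weakly in probability to that of $G$ \citep[Theorem~2.9.6]{vdvw}.

Hence both the law of $\sqrt n\|(\ab-\beta)/\hat\sigma\|$ and the conditional law that defines $\hat u_\alpha$ converge to the law of $\|G/\sigma\|$. The absolute supremum of a continuous Gaussian process with unit variances has a continuous distribution function \citep[Corollary~2.1]{cck}; call it $\Psi$. Then $\Psi(\hat u_\alpha)\to1-\alpha$ in probability, and $\Psi(\sqrt n\|(\ab-\beta)/\hat\sigma\|)$ converges in law to a uniform variable. The claim follows. \qed

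\subsection{Theorem~\ref{th:lower}}
We hide confounding behind random signs, as in \citet{coda}, and add rare observations that reveal those signs.

\paragraph{The family.}
For each integer $b\ge2$, let $\Lambda_b$ be the tent with slopes $\pm1$ supported on $\T_b=[1/(b+1),1/b]$. It peaks at the midpoint $t_b$, with height $1/\{2b(b+1)\}$. \emph{Stratum} $b$ of the covariate space consists of one \emph{key cell} of length $p_b=b^{-8}\sqrt{\log b}$ and $2b^{20}$ \emph{ordinary cells} $(b,j,\pm)$, $1\le j\le b^{20}$, each of length $b^{-22}/2$. Since $\sum_{b\ge2}(b^{-2}+p_b)<1$, all cells can be placed as disjoint intervals in $[0,1]$.

The parameter is $\vartheta=(\vartheta_b)_{b\ge2}$, where $\vartheta_b=(s_b,\theta_{b,1},\dots,\theta_{b,b^{20}})$ is a vector of signs. Given $X$, the treatment and the potential outcomes are independent, with the following laws.
\begin{itemize}
\item On the cell $(b,j,\pm)$, put $\chi=\pm\theta_{b,j}$. Then $\pi^{(1)}=(2+\chi)/4$, $\Y^{(0)}=0$ and $\Y^{(1)}=V\Lambda_b$, where $V\in\{-1,1\}$ has mean $s_b\chi/(2+\chi)$.
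\item On the key cell of stratum $b$, $\pi^{(1)}=1/2$ and $\Y^{(0)}=\Y^{(1)}=\iota_b(\vartheta_b)\Lambda_b$, where $\iota_b$ is a fixed injective map into $(0,1]$.
\item Outside all cells, $\pi^{(1)}=1/2$ and both outcomes are zero.
\end{itemize}
Exactly half of the ordinary cells of a stratum have $\chi=1$, and the mean of $V$ is $s_b/3$ or $-s_b$. Therefore, for $t\in\T_b$, $y=\pm1$ and $X$ in an ordinary cell of stratum $b$,
\begin{equation}\label{eq:family}
\beta(t)=-\frac{s_b\Lambda_b(t)}{3b^2}\,,\qquad\PP_\vartheta[A=1,V=y\mid X]=\frac{2+\chi+ys_b\chi}{8}\,.
\end{equation}
Call $b$ \emph{found} if the sample contains a point in its key cell, and \emph{missed} otherwise. A found key reveals $\vartheta_b$. The learners return the true nuisance functions on all found strata, and $\hat\pi^{(1)}=1/2$, $\hat\mu^{(a)}=0$ elsewhere.

\paragraph{Part (i).}
The outcomes and fitted curves are $1$-Lipschitz and bounded by one, and $\hat\pi^{(1)}\in[1/4,3/4]$. At times outside all $\T_b$, every curve vanishes. At $t\in\T_b$, the outcomes and both the true and fitted regressions vanish outside stratum $b$. If $b$ is found, which has probability at least $1-e^{-np_b}$, then $\hat\mu^{(a)}_{n,t}$ and $\hat\Gamma_n(\cdot\,;t)$ are exact and $R_n(t)=0$. As everything is bounded, the original conditions follow.

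If $b$ is missed, then $\hat\Gamma_n(\D;t)=2(2A-1)\Y(t)$. This has mean zero on the key cell and, by \eqref{eq:family}, on the union of the ordinary cells. So $|R_n(t)|=|\beta(t)|\le b^{-4}$, and
\[
\E_\vartheta[nR_n(t)^2]\le nb^{-8}e^{-np_b}=\frac{np_b\,e^{-np_b}}{\sqrt{\log b}}\,.
\]
For $b>n^{1/10}$ this is at most $C/\sqrt{\log n}$. For $b\le n^{1/10}$ we have $np_b\ge cn^{1/5}$, and it again tends to zero uniformly.

\paragraph{Part (ii).}
Draw all the signs in $\vartheta$ independently and uniformly. Let $N$ be the least integer with $N^8\sqrt{\log N}\ge4n$, so that $N\asymp n^{1/8}\log^{-1/16}n$. Let $\mathcal M$ be the set of missed $b$ in $[N,2N)$. In this range $np_b\le\frac14\log N$, so each $b$ is missed with probability at least $e^{-2np_b}\ge N^{-1/2}$. These events are pairwise negatively correlated. Thus $|\mathcal M|$ has mean at least $\sqrt N$ and variance at most its mean, and $|\mathcal M|\to\infty$ in probability. The probability that two observations fall in the same pair of cells $(b,j,\pm)$, for some $b\in[N,2N)$, is at most $n^2N^{-23}\to0$.

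Condition on covariates for which no such pair is visited twice. For $b\in\mathcal M$, each observation in stratum $b$ has its own independent uniform sign $\chi$. Averaging \eqref{eq:family} over $\chi$ shows that the joint law of these observations does not depend on $s_b$. Different strata have independent parameters. So, given the data, the signs $(s_b)_{b\in\mathcal M}$ are independent and uniform. The conditional probability that $\check\beta_n(t_b)$ has the sign of $\beta(t_b)$ for all $b\in\mathcal M$ is therefore at most $2^{-|\mathcal M|}$. One wrong sign gives
\[
\sqrt n\,\|\check\beta_n-\beta\|\ge c\sqrt n\,N^{-4}\ge c\log^{1/4}n\,.
\]
Hence the prior average of $\PP_\vartheta[\sqrt n\|\check\beta_n-\beta\|<c\log^{1/4}n]$ tends to zero. By Fatou's lemma, the lower limit of this probability is zero for almost every $\vartheta$.

\paragraph{Part (iii).}
Let $t\in\T_b$. If $np_b\ge3$, the learner is exact at $t$ with probability at least $1-e^{-3}>0.95$. If $np_b<3$, then $b\ge cn^{1/8}\log^{1/16}n$, and the error is at most $\|\mu_t^{(a)}\|_2\le b^{-3}\le Cn^{-3/8}\log^{-3/16}n$. This is Assumption~\ref{ass:inf}\textbf{b}.

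For the lower bound, use the same prior and let $b=\min\mathcal M$, which exists with probability tending to one. For large $n$, at least $b^{20}/2$ of the pairs $(b,j,\pm)$ contain no observation. Given the data and $s_b$, their signs $\theta_{b,j}$ are independent and uniform. On such a cell $(b,j,+)$, the function $\mu^{(1)}_{t_b}$ equals one of two equally likely constants at distance $\frac43\Lambda_b(t_b)$. With conditional probability at least $1/2$, independently over $j$, the squared error of $\check\mu_{n,t_b}$ integrated over that cell is then at least $(\frac23\Lambda_b(t_b))^2b^{-22}/2$. By Hoeffding's inequality, with probability tending to one,
\[
\|\check\mu_{n,t_b}-\mu^{(1)}_{t_b}\|_2\ge c\,\Lambda_b(t_b)/b\ge cN^{-3}\ge c\rho_n\log^{3/8}n\,.
\]
Fatou's lemma concludes the proof as in part (ii). \qed

\end{document}
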